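# Optimal Anchor Recovery in Near-separable Non-negative Matrix Factorization with Itakura–Saito and Kullback–Leibler Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the separability condition, NMF reduces to finding the columns, called anchors, that generate the conical hull of the data. Kumar and Sindhwani proposed doing this when the entries are drawn from an exponential family, and left the analysis of noise open. In this paper, we determine up to logarithmic factors how far the anchors must lie from the cone of the other columns to be recoverable. For $m$ rows, $r$ anchors and exponentially distributed entries (Itakura–Saito loss), the threshold is $\sqrt{rm}$, although noise displaces every column by order $m$. A one-pass polynomial-time algorithm attains it, with no further conditioning assumption and with doubly logarithmic dependence on the dynamic range. For Poisson entries (Kullback–Leibler loss), bounded mixing weights and $r\le m^{1/3}$, the threshold is $r^{1/4}m^{3/4}$ and is also attained efficiently.

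## 1 Introduction

Non-negative matrix factorization (NMF) seeks to write a non-negative $m\times n$ matrix as $M=WH$, with non-negative factors of inner dimension $r$. The problem is NP-hard (Vavasis, 2009). It becomes tractable when $M$ is *separable*, that is, when $M=M_AH$ for some set $A$ of $r$ *anchor columns* (Donoho and Stodden, 2003; Arora et al., 2012a).

We start from the model of Kumar and Sindhwani (2013). One observes a matrix $X$ whose entries are independent draws from an exponential family, with separable mean $M$. Exponential entries correspond to the Itakura–Saito (IS) divergence, and are the standard model for audio spectrograms. Poisson entries correspond to the Kullback–Leibler (KL) divergence. Kumar and Sindhwani extended the XRAY algorithm (Kumar et al., 2013) to these losses and proved it correct for $X=M$. They named noise analysis and online algorithms as future work.

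The noise in this model is large. An exponential variable has standard deviation equal to its mean, and the means may span many orders of magnitude. We ask when the anchors can be recovered at all. Define the *margin*

$$\Delta=\min_{j\in A}\ \inf_{h\ge0,\ h_j=0}\ \sum_{i=1}^m d\big(M_{ij},(Mh)_i\big),$$

where

$$d(u,v)=\Big(\frac{u-v}{u+v}\Big)^2\ \ \text{(exponential)},\qquad d(u,v)=(\sqrt u-\sqrt v)^2\ \ \text{(Poisson)}.$$

Both are Hellinger-type distances, locally proportional to the corresponding Bregman divergence. We prove the following, up to logarithmic factors.

- **Exponential entries.** Margin $\sqrt{km}$ suffices, where $k\le r$ bounds the number of nonzeros in a column of $H$. The algorithm finds the anchors in one pass over the rows (Theorem 3.1).
- **Poisson entries.** Margin $r^{1/4}m^{3/4}$ suffices when the entries of $H$ are at most one and $r\le m^{1/3}$ (Theorem 4.1).
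- **Optimality.** No estimator, whatever its running time, can improve on $\sqrt{rm}$ or $r^{1/4}m^{3/4}$, respectively (Theorem 5.1).

Throughout, $c$ and $C$ denote positive absolute constants, and $M_j$ is the $j$th column of $M$.

**Related Work:** The classical robustness theorems require the noise in each column to be small compared with the separation of the anchors (Arora et al., 2012a; Bittorf et al., 2012; Gillis and Vavasis, 2014). Heavier noise has been handled by assuming many nearly pure columns (Bhattacharyya et al., 2016; Bhattacharyya and Kannan, 2020), and by denoising under Gaussian errors (Jin et al., 2024). Anchor methods for topic models average out sampling noise under conditioning assumptions (Arora et al., 2012b; Ke and Wang, 2017). To our knowledge, neither threshold above was known, and no recovery guarantee was known for exponential entries with a general variance profile.

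Several ingredients are borrowed. The complex Gaussian representation of IS-NMF is due to Févotte et al. (2009). Correcting for noisy regressors is a classical idea (Nakamura, 1990; Loh and Wainwright, 2012). Our multiplicative update and potential function come from online learning (Kivinen and Warmuth, 1997; Cesa-Bianchi et al., 2007). Moment matching was used for tests of convex hypotheses by Juditsky and Nemirovski (2002) and Blanchard et al. (2018). The exponent $3/4$, and the device of hiding light rows among heavy ones, appear in Hellinger closeness testing of two distributions (Diakonikolas and Kane, 2016).

## 2 Geometric Intuition

A column is an anchor when it lies outside the cone of the others. The observed cone does not show this. For exponential entries and $n\le m$, the observed columns are almost surely linearly independent, so all of them are extreme. Moreover, the IS divergence between two independent observations of the *same* column has infinite mean.

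However, any point of the noiseless cone can be simulated. Attach independent uniform phases to the data, and set

$$z_{iq}=\sqrt{X_{iq}}\;e^{\mathrm i\theta_{iq}},\qquad X_i(h)=\Big|\sum_q\sqrt{h_q}\,z_{iq}\Big|^2 .$$

Each $z_{iq}$ is a circular complex Gaussian of variance $M_{iq}$. Hence $X_i(h)$ is exactly exponential with mean $(Mh)_i$. For a given $h$, we can compare this simulated column with column $j$ by a two-sample test whose fluctuations are of order $\sqrt m$.

The main difficulty is to find $h$. Gradients involve ratios of entries, which can be huge either by chance or because of the dynamic range. We therefore build $h$ from a Poisson number of small *particles*, and evaluate the gradient for each particle *after inserting it*. This gradient has a bounded unbiased estimate, given by a difference of two areas in the complex plane. Because the particle counts are Poisson, the insertion creates no bias in the total gradient along $h$.

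## 3 Near-separable NMF with Itakura–Saito loss

In this section $X_{ij}$ is exponential with mean $M_{ij}\in[2^{-L},2^L]$, where $L\ge1$. Fix a target column $j$, a set $J$ of other columns, and a failure probability $\delta$. Write

$$d_i(h)=d\big(M_{ij},(Mh)_i\big),\qquad F(h)=\sum_{i=1}^m d_i(h).$$

A *particle* is a pair $a=(q,x)$, where $q\in J$ and the size $x$ is a power of two in $[2^{-2L}/(2m),\,2^{2L}]$. There are at most $P=n(4L+\log_2m+2)$ particles. A *configuration* is a finite multiset of particles. We denote it by its sum $h=\sum xe_q$, and write $|h|$ for its number of particles. Set

$$\ell=\lceil\log(8mnP/\delta)\rceil=O(\log(mnL/\delta)),\qquad T=\lfloor m/(4\ell)\rfloor,\qquad \kappa=10^{-4}.$$

**Projection Step:** Let $\varphi=\mathbf 1_{(3,7]}-\mathbf 1_{(1,3]}$. For a row $i$, a configuration $h$ and a particle $a=(q,x)$, put $w=\sum_{q'\ne q}\sqrt{h_{q'}}\,z_{iq'}$ and

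$$G_i(h,a)=\frac{x}{h_q+x}\cdot\frac1{\pi X_{ij}}\int_{\{u\in\mathbb C:\ |u-w|^2\le(h_q+x)X_{iq}\}}\varphi\Big(\frac{|u|^2}{X_{ij}}\Big)\,du. \tag{1}$$

The integral is the difference of the areas that a disc shares with two annuli, so it has a closed form. We use $G_i$ as a gradient in a multiplicative update.

**Selection Step:** Candidate configurations are scored on the set $U$ of rows not yet read:

$$\operatorname{score}(h)=\sum_{i\in U}\Big(\tfrac13-\mathbf 1\{X_{ij}/2<X_i(h)\le2X_{ij}\}\Big)+b(h),\qquad b(h)=(|h|+1)\ell. \tag{2}$$

The columns whose best candidates score highest are selected as anchors.

> **Algorithm 1: Fitting column $j$ by the columns in $J$**
>
> Read the rows in uniformly random order.
>
> 1. **Projection step.** Perform $2\ell$ runs. In each run, start with equal intensities $\lambda_a$ summing to one, and for $t=1,\dots,T$:
>    - form $h_t$ from $\nu_a\sim\mathrm{Poisson}(\lambda_a)$ copies of each particle $a$, drawn independently;
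>    - read the next row $i_t$, and set $\lambda_a\leftarrow\lambda_a\big(1-\kappa G_{i_t}(h_t,a)\big)$ for all $a$.
>
>    From each run keep one candidate $h_t$, with $t$ chosen uniformly in advance.
> 2. **Selection step.** Return the candidate $\hat h$ of smallest score (2), and its score $s_j$.

We first compute the mean and second moment of (1). Define

$$g(\rho)=\int_0^\infty\frac{\varphi(R)}{\rho+R}\,dR=\log\frac{(\rho+1)(\rho+7)}{(\rho+3)^2}=\log\Big(1+\frac{2(\rho-1)}{(\rho+3)^2}\Big).$$

For $\rho\ge0$ the last fraction lies in $[-2/9,1/8]$, where $|\log(1+u)|\ge\frac{15}{16}|u|$. This and direct differentiation give

$$(\rho-1)g(\rho)\ge\tfrac15\,d(1,\rho),\qquad |g'(\rho)|\le1. \tag{3}$$

Let $\omega(t)=t\log(e/t)$, which increases from $0$ to $1$ on $(0,1]$.

**Lemma 3.1.** *Fix $i$, $h$ and $a=(q,x)$. Put $\rho=(Mh)_i/M_{ij}$ and $v=xM_{iq}/M_{ij}$. Then $G=G_i(h,a)$ satisfies*

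$$|G|\le4,\qquad \mathbb EG=v\,g(\rho+v),\qquad \mathbb EG^2\le72\,v\,\omega\Big(\frac v{\rho+v}\Big).$$

*Proof.* Expression (1) is unchanged when the row is rescaled, so assume $M_{ij}=1$. Write $Z=X_{ij}$ and $Y=(h_q+x)X_{iq}$. Let $y=\mathbb EY$ and $\sigma=\rho+v$, so that $v\le y\le\sigma$. The variables $Z,Y,w$ are independent, and $w$ is a complex Gaussian of variance $\sigma-y$. We have $G=(v/y)Q$, where

$$Q=\frac1{\pi Z}\int_{|\zeta|^2\le Y}\varphi\big(|w+\zeta|^2/Z\big)\,d\zeta .$$

The annuli have areas $4\pi Z$ and $2\pi Z$, and the disc has area $\pi Y$. Hence $|Q|\le\min(4,Y/Z)$.

Now $\mathbb P(Y\ge|\zeta|^2)=e^{-|\zeta|^2/y}$, which is $\pi y$ times the complex Gaussian density of variance $y$. Let $\zeta$ be an independent variable with this density, and put $u=w+\zeta$. Then $|u|^2$ is exponential with mean $\sigma$, and

$$\mathbb EQ=y\,\mathbb E\frac{\varphi(|u|^2/Z)}Z=y\int_0^\infty\!\!\int_0^\infty\frac{\varphi(R)}{\sigma}\,e^{-t-Rt/\sigma}\,dt\,dR=y\,g(\sigma).$$

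For the second moment, bound one factor of $|Q|$ by $\min(4,Y/Z)$ and repeat the argument. By memorylessness,

$$\mathbb EQ^2\le y\,\mathbb E\Big[\frac{|\varphi|(|u|^2/Z)}Z\,\min\Big(4,\frac{|\zeta|^2+Y'}Z\Big)\Big],$$

where $Y'$ is an independent copy of $Y$. Gaussian conditioning gives

$$\mathbb E\big[|\zeta|^2+Y'\,\big|\,u\big]\le2y+(y/\sigma)^2|u|^2 .$$

Also $|u|^2\le7Z$ wherever the integrand is nonzero. By concavity, we may therefore replace the minimum by $\min(4,2y/Z)+7(y/\sigma)^2$. Given $Z=t$, the first factor has mean $\sigma^{-1}\int_1^7e^{-Rt/\sigma}dR\le6e^{-t/\sigma}/\sigma$. The density of $Z$ is at most one, so

$$\mathbb EQ^2\le\frac{6y}\sigma\int_0^\infty e^{-t/\sigma}\Big(\min\big(4,\tfrac{2y}t\big)+\frac{7y^2}{\sigma^2}\Big)dt\le\frac{72y^2}\sigma\log\frac{e\sigma}y .$$

The last step splits the integral at $y$ and $\sigma$. Multiply by $(v/y)^2$ and use $y\ge v$. ∎

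**Lemma 3.2.** *Suppose that $m\ge16k\ell$, and that $M_j=Mh^\star$ for some $h^\star\ge0$ supported on at most $k$ columns of $J$. Conditionally on the earlier runs, each run satisfies*

$$\sum_{t=1}^T\mathbb E\,d_{i_t}(h_t)\le C\sqrt{kT}\,\ell,\qquad \max_t\mathbb E|h_t|\le C\sqrt{kT}\,\ell .$$

*Proof.* Let $\eta=\sqrt{k/T}\in[1/m,1/2]$. For each $q$ in the support of $h^\star$, let $x_q$ be the largest particle size not exceeding $\eta h_q^\star$. If there is none, take the smallest size. Put $a_q=(q,x_q)$ and $N_q=h_q^\star/x_q$. Since $h_q^\star\le2^{2L}$, we have $N_q\le2/\eta$, and so $N:=\sum_qN_q\le2\sqrt{kT}$.

In a given row, write $v_a$ for the quantity $v$ of Lemma 3.1. In every row,

$$\sum_qN_qv_{a_q}=1,\qquad v_{a_q}\le\eta. \tag{4}$$

The inequality holds because $h^\star_qM_{iq}\le M_{ij}$, and because a particle of the smallest size has $v_a\le1/m$.

Consider the potential

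$$\Psi=\sum_a\lambda_a-\sum_qN_q\log\lambda_{a_q}.$$

Initially $\Psi\le1+N\ell$. Since $N_q\log\lambda\le\lambda/2+N_q\log(2N_q)$, we always have $\Psi\ge\frac12\sum_a\lambda_a-N\ell$.

Consider one step, and condition on the past and on the index $i$ of the next row. The entries of that row are independent of $h_t$. Let $\rho=\sum_a\nu_av_a=(Mh_t)_i/M_{ij}$. We use Lemma 3.1 and the Poisson identity $\lambda\,\mathbb Ef(\nu+1)=\mathbb E[\nu f(\nu)]$. The expected change of $\sum_a\lambda_a$ is

$$-\kappa\sum_a\lambda_av_a\,\mathbb Eg(\rho+v_a)=-\kappa\,\mathbb E\sum_a\nu_av_a\,g(\rho)=-\kappa\,\mathbb E[\rho\,g(\rho)]. \tag{5}$$

For the other part of $\Psi$, use $-\log(1-u)\le u+u^2$ for $|u|\le1/2$. Its expected change is at most

$$\sum_qN_qv_{a_q}\,\mathbb E\Big[\kappa\,g(\rho+v_{a_q})+72\kappa^2\,\omega\Big(\frac{v_{a_q}}{\rho+v_{a_q}}\Big)\Big].$$

If $\rho\ge1/2$, the value of $\omega$ is at most $\omega(2\eta)\le2\eta\ell$. If $\rho<1/2$, it is at most $1\le9\,d(1,\rho)$. By (3) and (4), the display is therefore at most

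$$\kappa\,\mathbb Eg(\rho)+\kappa\eta+72\kappa^2\big(2\eta\ell+9\,\mathbb E\,d(1,\rho)\big).$$

Adding (5) and applying (3) again, we find

$$\mathbb E[\Psi_{t+1}-\Psi_t]\le-\frac\kappa{10}\,\mathbb E\,d_{i_t}(h_t)+2\kappa\eta\ell .$$

Summing over the first $t$ steps gives

$$\frac\kappa{10}\sum_{s\le t}\mathbb E\,d_{i_s}(h_s)+\frac12\,\mathbb E\sum_a\lambda_a^{(t+1)}\le1+2N\ell+2\kappa T\eta\ell=O(\sqrt{kT}\,\ell).$$

Both claims follow, since $\mathbb E|h_t|=\mathbb E\sum_a\lambda_a^{(t)}$. ∎

**Lemma 3.3.** *With probability at least $1-\delta/(2n)$, the following hold.*

*(i) $s_j\ge F(\hat h)/14-\sqrt{m\ell}$.*

*(ii) Under the hypotheses of Lemma 3.2, $s_j\le C_1\sqrt{km}\,\ell^{3/2}$, where $C_1$ is an absolute constant.*

*Proof.* Call a set $U$ of rows *representative* if every configuration satisfies

$$\sum_{i\in U}d_i(h)\ge F(h)/4-b(h).$$

Let $U$ be uniformly random of a fixed size at least $m/2$. Exponential moments of a sum sampled without replacement are at most those of the sum sampled with replacement (Hoeffding, 1963). Since $0\le d_i\le1$,

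$$\mathbb E\exp\Big(-\sum_{i\in U}d_i(h)\Big)\le e^{-(1-1/e)F(h)/2}\le e^{-F(h)/4}.$$

A given $h$ therefore violates the condition with probability at most $e^{-b(h)}$. At most $P^p$ configurations have $p$ particles, so these probabilities sum to at most $2e^{-\ell}$. Thus, except with probability $2me^{-\ell}$, the set of unread rows is representative throughout the projection step, including at its end.

Next fix $h$ and $i$, and put $\rho=(Mh)_i/M_{ij}$. We have $\mathbb P(X_i(h)\le tX_{ij})=t/(t+\rho)$. Hence the $i$th summand of (2) has mean

$$\frac{2(\rho-1)^2}{3(2+\rho)(1+2\rho)}\in\Big[\frac8{27}\,d_i(h),\ \frac13\,d_i(h)\Big].$$

Given the row order, the candidates are independent of the unread entries. By Hoeffding's inequality, all $2\ell$ scores lie within $\sqrt{m\ell}$ of their conditional means, except with probability $4\ell e^{-2\ell}\le2e^{-\ell}$. On these two events, every candidate satisfies

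$$F(h)/14-\sqrt{m\ell}\ \le\ \operatorname{score}(h)\ \le\ F(h)+b(h)+\sqrt{m\ell}. \tag{6}$$

This proves (i).

For (ii), let $U_t$ be the set of unread rows before step $t$ of a run. Given $h_t$ and the past, $i_t$ is uniform on $U_t$. For the candidate $h_t$ of the run, Lemma 3.2 gives

$$\mathbb E\big[F(h_t)\mathbf 1\{U_t\text{ is representative}\}+b(h_t)\big]\le\frac{4m}T\sum_{s=1}^T\mathbb E\,d_{i_s}(h_s)+5\,\mathbb E\,b(h_t)\le C\sqrt{km}\,\ell^{3/2}.$$

This holds conditionally on the earlier runs. By Markov's inequality, the quantity in brackets exceeds twice this bound in all runs with probability at most $2^{-2\ell}\le e^{-\ell}$. Now (6) gives (ii). The total failure probability is at most $(2m+3)e^{-\ell}\le\delta/(2n)$. ∎

These lemmas yield the main result.

**Theorem 3.1.** *Let $M=M_AH$, where each column of $H$ has at most $k$ nonzeros. Suppose that*

$$\Delta\ge C\sqrt{km}\;\ell^{3/2}$$

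*for a sufficiently large $C$. Run Algorithm 1 for every $j$, with $J$ the set of all other columns. With probability at least $1-\delta$:*

*(i) the $r$ columns with the largest scores $s_j$ are exactly the anchors;*

*(ii) a second pass, fitting each remaining column by the selected ones, gives $\hat H\ge0$ with*

$$\sum_id\big(M_{ij},(M_A\hat H)_{ij}\big)\le C\sqrt{km}\;\ell^{3/2}\quad\text{for every }j .$$

*Proof.* Since $\Delta\le m$, the hypothesis implies $m\ge16k\ell$. Apply Lemma 3.3 to the $n$ calls of the first pass, and to the calls with $J=A$ and $j\notin A$. All succeed with probability at least $1-\delta$.

Every non-anchor then scores at most $C_1\sqrt{km}\,\ell^{3/2}$. Every anchor scores at least $\Delta/14-\sqrt{m\ell}$, which is larger. This proves (i), so the second pass does use $J=A$. The two parts of Lemma 3.3 then bound $F(\hat h)$ for each $j\notin A$. Taking $\hat H_A=I$ proves (ii). ∎

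**Remarks:**

(1) All columns can be processed in the same pass. The cost is $O(mn^2(L+\ell))$ operations, counting elementary functions and random draws at unit cost. Neither $k$ nor $\Delta$ is an input.

(2) If the margin is a constant fraction of $m$, then $m=O(k\ell^3)$ rows suffice. The anchors may be linearly dependent, and $r$ may exceed $m$.

(3) If $k$ is known instead of $r$, compare the scores with the threshold in Lemma 3.3(ii). This also allows scaled copies of anchors, with each anchor's margin measured against the columns that are not its copies. Test the columns one at a time against those not yet deleted, and delete those that score at most the threshold. Lemma 3.3 applies along the deterministic sequence of tests made by the noiseless procedure, so one copy of each anchor survives.

(4) The theorem covers Gamma entries of any known shape $\alpha>1$. Multiplying them by independent $\mathrm{Beta}(1,\alpha-1)$ variables gives exponential entries with mean $M/\alpha$.

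## 4 Near-separable NMF with Kullback–Leibler loss

Now let $X_{ij}$ be Poisson with mean $M_{ij}\in[0,\mu]$, where $\mu\ge1$. We assume that the entries of $H$ lie in $[0,1]$. This includes the usual assumption that its columns sum to at most one.

Assign each count uniformly at random to one of three matrices $X^0,Y,Y'$. These are independent Poisson matrices with mean $M/3$. Let $\ell=C\log(2mn\mu/\delta)$. For a target column $j$, define

$$S_i=\ell+X^0_{ij},\qquad B(u,u')=\sum_i\frac{(Yu)_i(Y'u')_i}{S_i},\qquad \tau=C_2\big(\sqrt{rm\ell}+r^2\ell^2\big),$$

where $C_2$ is a large absolute constant. We search over the polytope

$$\mathcal K=\Big\{h\in[0,1]^n:\ h_j=0,\ \sum_qh_q\le r\Big\}.$$

Start from $h=0$, and write $u=h-e_j$. If $B(u,u)\le3\tau$, declare $j$ a non-anchor. Otherwise let $y$ be the vector with $\langle y,\cdot\rangle=B(u,\cdot)$, replace $h$ by the Euclidean projection of $h-y/\|y\|^2$ onto $\mathcal K$, and repeat. Declare $j$ an anchor if this has not stopped after $r\|X\|_1^4+1$ steps, where $\|X\|_1$ is the total count.

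**Theorem 4.1.** *If $\Delta\ge C(\tau+\sqrt{m\ell\tau})$, this procedure finds exactly the anchors with probability at least $1-\delta$. Its running time is polynomial in $m$, $n$ and $\|X\|_1$. In particular, for $r\le m^{1/3}$ it suffices that*

$$\Delta\ge C\,r^{1/4}m^{3/4}\,\ell^2 .$$

The proof is given in the Appendix.

## 5 Limits of Anchor Recovery

We now show that both margins are necessary. We place a column slightly outside the cone in many separate blocks of rows. The displacements are chosen so that their low moments agree with those of a column inside the cone.

**Lemma 5.1.** *For each integer $s\ge1$, there are probability measures $\pi_0$ on $[0,1]$ and $\pi_1$ on $[0,1]\cup\{-s^{-2}\}$ that have the same first $s$ moments and satisfy $\pi_1(\{-s^{-2}\})\ge1/4$.*

*Proof.* Let $f$ be a polynomial of degree at most $s$ with $|f|\le1$ on $[0,1]$. The extremal property of the Chebyshev polynomial $T_s$ gives

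$$|f(-s^{-2})|\le T_s(1+2s^{-2})\le\cosh2<4 .$$

By the Hahn–Banach and Riesz theorems, evaluation of polynomials of degree at most $s$ at $-s^{-2}$ is represented by a signed measure $\nu_+-\nu_-$ on $[0,1]$ of total variation at most $4$. The measures $\nu_+$ and $\nu_-+\delta_{-s^{-2}}$ have the same moments up to order $s$, and the same mass, which is at most $4$. Normalize them. ∎

Fix a block size $b\ge2$, and let $\theta=c_0b^{-1/4}$ for a small constant $c_0$. Draw $(\alpha_i,\beta_i)$ independently for each row of the block.

- In the exponential case, $\alpha_i=1$ and $\beta_i=\pm\theta$ with equal probability.
- In the Poisson case, $(\alpha_i,\beta_i)=(1,0)$ with probability $1/2$, and $(\theta,\pm1/2)$ with probability $1/4$ each.

For $\gamma=(\gamma_1,\gamma_2)$, row $i$ has four independent entries with means

$$\alpha_i\,\big(1,\ \ 1+\beta_i,\ \ 1+\gamma_1\beta_i,\ \ 1+\gamma_2\beta_i\big). \tag{7}$$

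**Lemma 5.2.** *The laws of the block under $\gamma\sim\pi_1\otimes\pi_0$ and $\gamma\sim\pi_0\otimes\pi_1$ are within total variation $4\cdot2^{-s}$.*

*Proof.* Let $p_\gamma$ be the density of one row, averaged over $(\alpha_i,\beta_i)$. Its formula is analytic for complex $|\gamma_1|,|\gamma_2|\le2$, and still integrates to one there. We claim that, for a fixed density $p_*$,

$$\int|p_\gamma|^2/p_*=1+O(\theta^4).$$

In the exponential case, let $e_u$ be the density with mean $1+u$, and take $p_*=e_0^{\otimes4}$. For small complex $u,v$, integration gives $\int e_u\overline{e_v}/e_0=(1-u\bar v)^{-1}$. Hence the integral in the claim equals

$$\frac12\sum_\pm\ \prod_{x\in(1,\gamma_1,\gamma_2)}\big(1\pm\theta^2|x|^2\big)^{-1}=1+O(\theta^4).$$

In the Poisson case, take $p_*=p_{(0,0)}$. It is at least half the density $p^\circ$ of four independent $\mathrm{Poisson}(1)$ variables. As a function of complex $\theta$, $p_\gamma$ is analytic and uniformly bounded in $L^2(1/p^\circ)$ for $|\theta|\le1$. Its constant and linear terms in $\theta$ do not depend on $\gamma$, because $\beta_i$ is symmetric. Thus $\int|p_\gamma-p_*|^2/p_*=O(\theta^4)$, which proves the claim.

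For small $c_0$, Cauchy–Schwarz now gives $\|p_\gamma^{\otimes b}\|_1\le2$. By Cauchy's formula, its $t$th Taylor coefficient in $\gamma_1$ has $L^1$ norm at most $2^{1-t}$. Changing the law of $\gamma_1$ from $\pi_1$ to $\pi_0$ therefore changes the mixture by at most $\sum_{t>s}2^{2-t}=4\cdot2^{-s}$ in $L^1$. The same holds for $\gamma_2$, and total variation is half the $L^1$ distance. ∎

**Theorem 5.1.** *There is a constant $r_0$ such that the following holds for even $r\ge r_0$, $m\ge2r$ and $n=r+1$. Consider the separable matrices with $r$ anchors, entries in $[m^{-3},2m^{10}]$, entries of $H$ in $[0,1]$, and*

$$\Delta\ge\frac{c\sqrt{rm}}{\log^4r}\ \ \text{(exponential)},\qquad\Delta\ge\frac{c\,r^{1/4}m^{3/4}}{\log^4r}\ \ \text{(Poisson)}.$$

*No estimator, even one that knows $r$, recovers $A$ with probability at least $2/3$ on all of them.*

*Proof.* **Construction.** Put

$$R=(r-2)/2,\quad b=\lfloor m/(2R)\rfloor,\quad s=\lceil\log_2(80R)\rceil,\quad \epsilon=m^{-3},\quad K=m^{10}.$$

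Form $R$ blocks of $b$ rows. Call the remaining rows, at least $m/2$ in number, *code rows*.

For each block $t$ there are two *block columns* $w_t,w_t'$. They have means $\alpha_i$ and $\alpha_i(1+\beta_i)$ on block $t$, and mean $\epsilon$ on the other blocks. Number these $2R$ columns in binary, using $\lceil\log_2r\rceil$ bits. Divide the code rows evenly into groups, one for each bit position and bit value. On a group, a block column has mean $16r$ if its bit has that value, and mean $1$ otherwise.

One more column $w_0$ has mean $K$ on code rows and $\epsilon$ on block rows. The last two columns are

$$y_p=w_0+\sum_{t=1}^R\big[(1-\gamma_{tp})w_t+\gamma_{tp}w_t'\big],\qquad p=1,2 .$$

Under the first hypothesis, the pairs $(\gamma_{t1},\gamma_{t2})$ are independent with law $\pi_1\otimes\pi_0$. The second hypothesis exchanges the roles of $y_1$ and $y_2$.

**Indistinguishability.** On block $t$, the mean of $y_p$ is its value in (7) plus $R\epsilon$. On code rows it is $K+O(r^2)$. Dropping these two corrections changes the law of the data by $O\big(m(R\epsilon+r^2/\sqrt K)\big)=O(1/m)$ in total variation. Apply Lemma 5.2 to each block. For large $r_0$, the two hypotheses are within total variation $1/10$.

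**Margins.** Assume the first hypothesis. Then $y_2$ is a combination of $w_0$ and the block columns, with weights in $[0,1]$. Call a block *bad* if $\gamma_{t1}=-s^{-2}$. The blocks are independent, so for large $r_0$ both of the following hold with probability at least $0.95$:

- at least $cm$ block rows have $\alpha_i=1$;
- there are at least $cm$ disjoint pairs of rows $i,i'$ in a common bad block with $\beta_i>0>\beta_{i'}$.

On this event, we bound the loss of any non-negative fit to each column other than $y_2$.

*The column $y_1$.* We may assume that the fit does not use $y_2$, which is redundant. On each pair above, the fit is then at least as large at $i$ as at $i'$. But $y_1$ is smaller at $i$, by $2\alpha_i\beta_i/s^2$. So the fit is off by at least half this gap on one of the two rows. This costs $c\theta^2/s^4$ in the exponential case and $c\theta/s^4$ in the Poisson case. Summing over the pairs and using $\theta\ge c(r/m)^{1/4}$ gives the stated margins.

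*A block column $w$.* Suppose that every other column contributes at most $8$ to the fit on every code row. Then the fit is at most $8r$ on a group where $w=16r$. Otherwise, some column contributes at least $4$ on a whole group where $w=1$. For a block column, this follows by taking a bit in which it differs from $w$. For $w_0,y_1,y_2$, it holds because they vary by less than a factor of two on code rows. In either case the loss is at least $cm/\log r$.

*The column $w_0$.* If the fit is below $K/2$ on all code rows, the loss is at least $cm$. Otherwise, the weights of $y_1,y_2$ sum to at least $1/8$, or those of the block columns sum to at least $K/(64r)$. The fit is then at least $1/16$ on every block row with $\alpha_i=1$, where $w_0=\epsilon$. Again the loss is at least $cm$.

**Conclusion.** Under each hypothesis, $M$ belongs to the stated class with probability at least $0.95$, and the two anchor sets differ. An estimator with success probability $2/3$ would force the total variation to be at least $2\cdot0.95\cdot\frac23-1>\frac1{10}$. This is a contradiction. ∎

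## 6 Conclusion and Future Work

We have determined the margin needed to recover the anchors under the two main Bregman noise models, up to logarithmic factors. With exponential entries it is $\sqrt{rm}$, and one pass over the data suffices. With Poisson entries it is $r^{1/4}m^{3/4}$, under the restrictions of Theorem 4.1.

We have not optimized the constants or tested the algorithms empirically. The Poisson threshold for $r>m^{1/3}$ remains open. So do Gamma noise of shape below one, approximate recovery when anchors have near-duplicates, and the combination of Bregman noise with the gross errors that motivate the $\ell_1$ loss.

## Appendix A: Near-separable NMF with Kullback–Leibler loss

Rename $M/3$ as $M$, which divides the margin by three. Fix $j$. Except with probability $\delta/(2n)$, Poisson tail bounds give

$$(\ell+M_{ij})/2\le S_i\le2(\ell+M_{ij})\quad\text{for all }i .$$

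Condition on such an $X^0$. Define $a_i(u)=(Mu)_i/\sqrt{S_i}$ and $f(u)=\|a(u)\|^2$.

**Lemma A.1.** *Except with probability $\delta/(2n)$, all $u,u'\in\mathcal K-e_j$ satisfy*

$$\big|B(u,u')-\langle a(u),a(u')\rangle\big|\le\big(f(u)+f(u')\big)/8+\tau. \tag{8}$$

*Proof.* **Reduction to finitely many pairs.** The matrix $M$ has rank at most $r$. So each vertex of the polytope $\{\tilde h\in\mathcal K:M\tilde h=Mh\}$ has at most $r+1$ fractional coordinates, and at most $r$ coordinates equal to one. Thus every $h\in\mathcal K$ is an average of $(2r+1)$-sparse points of $\mathcal K$ with the same image under $M$. By bilinearity, it suffices to prove (8) for such sparse points.

Except with probability $\delta/(4n)$, all counts are polynomially bounded in $mn\mu/\delta$. Rounding the sparse points down to a grid of inverse polynomial mesh then changes each side of (8) by at most one. This leaves $e^{O(r\ell)}$ pairs. Let $p$ be a large constant multiple of $r\ell$. It is enough to bound the left side of (8) by $(f(u)+f(u')+\tau)/8$ for a fixed pair, with failure probability $O(me^{-p})$.

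**A fixed pair.** Write $a=a(u)$, $a'=a(u')$, $F=f(u)+f(u')$ and $\Gamma=F+\tau$. Put

$$\xi_i=\frac{((Y-M)u)_i}{\sqrt{S_i}},\qquad\xi_i'=\frac{((Y'-M)u')_i}{\sqrt{S_i}},\qquad\sigma_i^2=4+|a_i|+|a_i'| .$$

The error to be bounded is

$$E=\sum_ia_i'\xi_i+\sum_i(a_i+\xi_i)\,\xi_i' .$$

Since $0\le h\le1$, the variance of $\xi_i$ is at most $((Mu)_i+2M_{ij})/S_i\le\sigma_i^2$. Its Poisson summands have coefficients of absolute value at most one. The same holds for $\xi_i'$. Hence both variables satisfy

$$\mathbb Ee^{t\xi_i}\le e^{t^2\sigma_i^2}\ \ (|t|\le1),\qquad\mathbb P(|\xi_i|>t)\le2e^{-\psi_i(t)}\ \ (t\ge0), \tag{9}$$

where $\psi_i(t)=\min\big(t^2/(4\sigma_i^2),\,t/2\big)$.

Let $\theta=16p/\Gamma$. We have $\sigma_i^2\le4+2\sqrt F$ and $\Gamma\ge\max(\tau,2\sqrt{F\tau})$. By taking $C_2$ large, we can therefore make $\theta\max_i\sigma_i^2$, $\theta p$ and $\theta m/\Gamma$ smaller than any given constant.

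Let $\Omega$ be the event that $|\xi_i|\le1/(2\theta)$ for all $i$. By (9), it fails with probability at most $2me^{-1/(4\theta)}\le2me^{-p}$. On $\Omega$, integrating out $Y'$ gives

$$\mathbb E[e^{\pm\theta E}\mid Y]\le\prod_i\exp\big(\pm\theta a_i'\xi_i+2\theta^2\sigma_i^2a_i^2+2\theta^2\sigma_i^2\xi_i^2\big).$$

For $0\le t\le1/(2\theta)$ we have $4\theta^2\sigma_i^2t^2\le\psi_i(t)/2$. Integrating the tail bound in (9) thus yields

$$\mathbb E\big[e^{4\theta^2\sigma_i^2\xi_i^2}\,\mathbf 1\{|\xi_i|\le1/(2\theta)\}\big]\le1+C\theta^2\sigma_i^4 .$$

Applying Cauchy–Schwarz in each row, we obtain

$$\log\mathbb E\big[e^{\pm\theta E}\mathbf 1_\Omega\big]\le C\theta^2\Big(F\max_i\sigma_i^2+m\Big)\le\theta\Gamma/16 .$$

Markov's inequality gives $\mathbb P(|E|>\Gamma/8,\ \Omega)\le2e^{-\theta\Gamma/16}=2e^{-p}$, as required. ∎

*Proof of Theorem 4.1.* With probability at least $1-\delta$, the bounds on $S_i$ and inequality (8) hold for every target $j$. Taking $u'=u$ in (8) gives

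$$f(u)\le\tfrac43\big(B(u,u)+\tau\big). \tag{10}$$

Suppose first that $j$ is not an anchor. Then some $h^\star\in\mathcal K$ has $Mu^\star=0$, where $u^\star=h^\star-e_j$. By (8) and (10),

$$B(u,u^\star)\le\tfrac16B(u,u)+\tfrac76\tau .$$

Whenever $B(u,u)>3\tau$, it follows that

$$\langle y,h-h^\star\rangle=B(u,u)-B(u,u^\star)\ge\tau\ge1 .$$

The update then decreases $\|h-h^\star\|^2$ by at least $\|y\|^{-2}\ge\|X\|_1^{-4}$. Initially $\|h-h^\star\|^2\le r$, so the procedure stops in time and declares $j$ a non-anchor.

Conversely, suppose that the procedure stops at some $h$. Then (10) gives $f(u)\le6\tau$. We use $(\sqrt x-\sqrt{x'})^2\le(x-x')^2/x$ on rows with $M_{ij}\ge\ell$. On the other rows we use $(\sqrt x-\sqrt{x'})^2\le|x-x'|$ and Cauchy–Schwarz. This gives

$$\sum_id\big(M_{ij},(Mh)_i\big)\le4f(u)+2\sqrt{m\ell f(u)}=O\big(\tau+\sqrt{m\ell\tau}\big).$$

For large $C$ this is below the margin, so $j$ is not an anchor.

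Finally, if $r\le m^{1/3}$, then $r^2\le\sqrt{rm}$ and $\tau=O(\sqrt{rm}\,\ell^2)$, which gives the last statement. ∎
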